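# Truncated Gaussians with a Dimension-Free Number of Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a truncated Gaussian in $\mathbb R^d$ can be tested with $\Theta(\sqrt d)$ samples when the truncation set is known. When the set is unknown, no number of samples suffices beyond a fixed accuracy. We show that the gap between these settings is a number of bits that does not depend on the dimension. If truncation removes mass $\varepsilon$ and the accuracy is $\alpha$, then $\tilde O(\varepsilon^3/\alpha^4)$ membership queries to an arbitrary truncation set restore the optimal sample complexity $O(\sqrt d/\alpha^2)$. We determine the whole trade-off between samples and queries, up to logarithmic factors.

The same number of queries suffices to *learn* all $d$ coordinates of the mean. The sample size remains linear in $d$, but carries a factor $\exp(\Theta(\varepsilon^2/\alpha^2))$ that we prove necessary. When the covariance is also unknown, the query complexity of learning to constant accuracy is $\Theta(d)$, although there are $\Theta(d^2)$ parameters.

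## 1 Introduction

In the truncated samples model, a draw from a Gaussian is observed only if it lands in a set $S$. What can be inferred depends on what is known about $S$. Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] showed that the Gaussian can be learned to any accuracy given a membership oracle for $S$, and that this is impossible without one. Canonne, Gouleakis, Wang and Yang [CGWY25] found a similar contrast for mean testing. With $S$ known, $\Theta(\sqrt d)$ samples always suffice. With $S$ unknown, the complexity goes from $\sqrt d$ to $d$ to infinity as the accuracy is refined.

This leaves open *how much* one must know about $S$. The known-set tester of [CGWY25] begins by computing the mean of the standard Gaussian conditioned on $S$, which takes order $d$ queries by Monte Carlo. Simulating null samples and running a two-sample test would take order $\sqrt d$. The learner of [DGTZ18] queries the oracle at every gradient step. Yet a query may cost far more than a sample, since it amounts to building an input and seeing whether the instrument or screening process lets it through. We therefore count queries as a separate resource.

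**Problem formulation.** Fix a constant $\beta\in(0,1)$, and let $0<\varepsilon\le1-\beta$ and $0<\alpha\le1$. An instance is a Gaussian $\mathcal N(\mu,\Sigma)$ together with an arbitrary measurable set $S$ to which it gives mass at least $1-\varepsilon$. An algorithm receives $n$ independent samples from the conditioned law $P=\mathcal N(\mu,\Sigma,S)$. It may ask $q$ adaptive questions of the form "is $x\in S$?". In *mean testing*, $\Sigma=I$, and with probability at least $2/3$:

- **(Completeness)** the algorithm accepts if $\mu=0$;
- **(Soundness)** the algorithm rejects if $|\mu|\ge\alpha$.

In *mean learning*, $\Sigma=I$ and the output must be within distance $\alpha$ of $\mu$. In *Gaussian learning*, $\Sigma\succ0$ is unknown and the output must be within total variation distance $\alpha$ of $\mathcal N(\mu,\Sigma)$. The success probability is again $2/3$.

### 1.1 Our contributions

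- **Testing.** For $\alpha\le\varepsilon/4$ and every $n\ge C\sqrt d/\alpha^2$, the optimal number of queries is
$$\frac{\varepsilon}{\alpha^4}\,\min\Big\{\varepsilon^2,\ \alpha^2+\frac dn\Big\}$$
up to factors polylogarithmic in $n$ (Theorems 1 and 2). It stays at $\varepsilon^3/\alpha^4$ until $n\approx d/\varepsilon^2$, then falls like $1/n$, and levels off at $\varepsilon/\alpha^2$. The logarithms in the upper bound involve only $\alpha$ and $\varepsilon$, so that bound is dimension-free.
- **Learning the mean.** Samples alone confine $\mu$ to within $\alpha$ of a list of $\exp(O(\varepsilon^2/\alpha^2))$ candidates, and $\tilde O(\varepsilon^3/\alpha^4)$ queries select a good one. Any learner needs either $\Omega(d)$ queries or $\Omega(d)\cdot\exp(\Omega(\varepsilon^2/\alpha^2))$ samples (Theorem 3).
- **Learning the mean and covariance.** For constant $\varepsilon$ and small constant $\alpha$, $O(d)$ queries and $O(d^2)$ samples suffice. Moreover, $\Omega(d)$ queries are necessary at every sample size (Theorem 4).

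| Task | Samples, no oracle | Samples, with oracle | Queries |
|---|---|---|---|
| Testing $\mu$ | $\infty$ | $\Theta(\sqrt d)$ | $\Theta(1)$ |
| Learning $\mu$ | $\infty$ | $\Theta(d)$ | $\Theta(1)$ |
| Learning $(\mu,\Sigma)$ | $\infty$ | $\Theta(d^2)$ | $\Theta(d)$ |

*Table 1: Dependence on $d$ for constants $\alpha\ll\varepsilon$. The last column is new, and is attained simultaneously with the column before it.*

### 1.2 Related Works

**Testing under truncation.** The closest work is [CGWY25], which treats the two extremes of no queries and unlimited queries. Wang, Oliveira and Gouleakis [WOG26] study unknown truncation beyond Gaussians, and [CHLLN23] study mean testing under contamination. As in [CGWY25], our tester compares two truncated means and uses the inner-product statistic analyzed in [DKP23]. The new point is that it never computes the null mean.

**Learning from truncated samples.** Following [DGTZ18], a line of work removes the oracle by restricting $S$, for instance to halfspaces, sets of small surface area, or sets with algebraic boundary [KTZ19, LMZ24, LSSW26, VW26]. We place no restriction on $S$. Our lower bounds use random truncation sets, a device from [DGTZ18].

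**Testing functions with queries.** Noise operators have been used to estimate first-order Fourier and Hermite quantities with dimension-free query cost [MORS10, DMN19]. Our probe in Section 3.1 follows this idea. We apply it at points built from the samples.

**List decoding and missing data.** Chen, Compton, Kane and Li [CCKL25] obtain dimension-free lists of accurate means under *additive* contamination. They use a partition of space and Sudakov's inequality, and select from the list with trusted samples. Lemmas 5 and 6 are a subtractive counterpart of their argument. The factor $\exp(\varepsilon^2/\alpha^2)$ also appears under realizable contamination [MVBWS24, DKP26], a milder model in which the mean is identifiable without queries. The subspace reduction in Theorem 3(c) comes from [CCKL25, DKP26]. Lemma 7 adapts the small-operator-norm step of Talagrand's minoration for Gaussian chaos [Tal92] to a one-sided setting.

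## 2 Notation and Preliminaries

**Notation.** The constants $c,C,d_0$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $\beta$. We write $\gamma_\nu$ for $\mathcal N(\nu,I)$ and for its density, $\gamma=\gamma_0$, and $G$ for a fresh draw from $\gamma$. Function norms are in $L^p(\gamma)$. Put
$$\ell=4+\ln(1/\varepsilon),\qquad r=\varepsilon\sqrt\ell,$$
so that $r\le2$, $\ell r^2\le16$ and $\varepsilon^{-1/\ell}\le e$.

Let $f^{=j}$ be the degree-$j$ Hermite component of $f$. The noise operator is $T_\rho f(y)=\mathbb E f(\rho y+\sqrt{1-\rho^2}\,G)=\sum_j\rho^jf^{=j}(y)$.

We use Gaussian concentration, Fano's inequality, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, and the following standard results [O'D14, Ver18, CW01].

- *Hypercontractivity:* $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ and $\|f^{=j}\|_4\le3^{j/2}\|f^{=j}\|_2$.
- *Sudakov:* if $t_1,\dots,t_L$ are $\delta$-separated, then $\mathbb E\max_j\langle t_j,G\rangle\gtrsim\delta\sqrt{\ln L}$.
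- *Hanson–Wright:* $|G^\top HG-\operatorname{tr}H|\lesssim\|H\|_F\sqrt s+\|H\|_{\rm op}s$ with probability at least $1-2e^{-s}$.
- *Carbery–Wright:* a nonzero polynomial $f$ of degree at most two satisfies $\gamma(|f|\le\eta\|f\|_2)\lesssim\sqrt\eta$.
- *VC inequality:* with probability $0.99$, empirical probabilities are uniformly accurate to $O(\sqrt{V/n})$ on a class of VC dimension $V$.

**Truncated Gaussians.** Let $h=\mathbf 1_{\mathbb R^d\setminus S}$ and $Z(\nu)=\gamma_\nu(S)$. Let $m(\nu)$ be the mean of $\mathcal N(\nu,I,S)$. Part (c) below is the familiar strong convexity of the truncated likelihood [DGTZ18].

**Lemma 1.** *Suppose $Z(\mu)\ge1-\varepsilon$, and let $\nu,\nu'$ lie within $O(r)$ of $\mu$.*

*(a) $Z(\nu)\gtrsim1$, and the covariance of $\mathcal N(\nu,I,S)$ has all eigenvalues $\Theta(1)$.*

*(b) For unit $v$ and $j\in\{0,1,2\}$,*
$$\mathbb E_{x\sim\gamma_{\nu'}}\big[h\cdot(\gamma_\nu/\gamma_{\nu'})^2\,|\langle v,x-\nu\rangle|^j\big]\lesssim\varepsilon\ell^{j/2}.$$
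*In particular, $1-Z(\nu)\lesssim\varepsilon$ and $|m(\nu)-\nu|\lesssim r$.*

*(c) $|m(\nu)-m(\nu')|\lesssim|\nu-\nu'|$ and $\langle m(\nu)-m(\nu'),\nu-\nu'\rangle\gtrsim|\nu-\nu'|^2$.*

**Soft instances.** A *soft instance* is a Gaussian $\Gamma$ with a continuous function $s:\mathbb R^d\to[0,1]$ such that $\int s\,d\Gamma>1-\varepsilon$. Samples have density proportional to $s\Gamma$. A query at $x$ returns a fresh Bernoulli variable with mean $s(x)$.

**Lemma 2.** *Suppose one of the three tasks can be solved with $n$ samples and $q$ queries. Then, for every prior on soft instances, some algorithm with the same $n$ and $q$ succeeds with average probability at least $0.66$. (For testing, either answer is a success when $0<|\mu|<\alpha$.)*

Both lemmas are proved in Appendix A.

## 3 Testing with Few Queries

### 3.1 Mean Testing Upper Bound

**Theorem 1.** *Let $\alpha\le r$ and $n\ge C\sqrt d/\alpha^2$. There is a mean tester that uses $n$ samples and*
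$$q=O\Big(\frac{\varepsilon\,\ell\,\ln^2(2/\alpha)}{\alpha^4}\,\min\Big\{r^2,\ \alpha^2+\frac dn\Big\}\Big)$$
*queries. The query points depend on the samples but not on earlier answers. The tester performs $O(d(n+q))$ arithmetic operations.*

For $\alpha>r$ one can run the tester at accuracy $r$, and for $\alpha\ge Cr$ no queries are needed [CGWY25]. In the intermediate regime $\varepsilon\lesssim\alpha\lesssim r$ of that paper, the theorem uses $O(\ell^4/\varepsilon)$ queries.

By Lemma 1(c), it suffices to estimate $|m(\mu)-m(0)|^2$. Choose a center $x_0$ near $m(\mu)$, let $a=m(\mu)-x_0$ and $b\approx m(0)-x_0$, and expand
$$|a-b|^2=|a|^2-2\langle a,b\rangle+|b|^2 .$$
The first term needs only samples. If $\bar X,\bar X'$ are the means of two fresh batches of $n$ samples, then $U(x_0)=\langle\bar X-x_0,\bar X'-x_0\rangle$ satisfies, by Lemma 1(a),
$$\mathbb E\,U(x_0)=|a|^2,\qquad\operatorname{Var}U(x_0)\lesssim d/n^2+|a|^2/n.\tag{1}$$

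The other two terms involve $b$ only through inner products, and these can be estimated at a cost independent of $d$. For an integer $D\ge1$ and $j=1,\dots,2D$, put
$$\theta_j=\frac{(2j-1)\pi}{2D},\qquad t_j=\sin\theta_j,\qquad w_j=\frac{(-1)^{j+1}}{4D\sin^2(\theta_j/2)}.$$
Riesz's interpolation formula [Rie14], applied to $f(\sin\theta)$, gives
$$\sum_j|w_j|=D,\qquad\sum_jw_jf(t_j)=f'(0)\quad\text{for all polynomials $f$ with }\deg f\le D.\tag{2}$$
Let $\rho=\ell^{-1/2}\le1/2$. A *trial at $y$* picks $j$ with probability $|w_j|/D$ and uses one query to return
$$-\frac D\rho\operatorname{sgn}(w_j)\;h\Big(\rho t_jy+\sqrt{1-\rho^2t_j^2}\,G\Big).$$
The *probe* $\Psi(y)$ is the average of $k$ independent trials at $y$.

**Lemma 3.** *Suppose $1-Z(0)\lesssim\varepsilon$, and let $g=Z(0)m(0)$. Then $\mathbb E[\Psi(y)\mid y]=\langle g,y\rangle+R(y)$ and $\operatorname{Var}(\Psi(y)\mid y)\le V(y)$, where*
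$$\|R\|_4\lesssim D(\sqrt3/2)^D,\qquad\|V\|_2\lesssim\varepsilon\ell D^2/k.$$

Probing at Gaussian points estimates $|b|^2$. To estimate $\langle a,b\rangle$, we probe at normalized sums of samples. Summing amplifies the mean, and the next lemma shows that it keeps the law close to Gaussian in every dimension.

**Lemma 4.** *Let $Y_1,\dots,Y_K$ be i.i.d. with density $p$ relative to $\gamma$, where $\|p\|_2\le B$ and $|\mathbb EY_1|\le B/\sqrt K$. Let $\vartheta=1/(2+2eB)$. Then*
$$y=\frac\vartheta{\sqrt K}\sum_{i=1}^KY_i+\sqrt{1-\vartheta^2}\,G$$
*has a density $u$ relative to $\gamma$ with $\|u\|_2\le2$.*

> **Algorithm 1: Mean tester with few queries**
>
> Let $A$ be a large constant. Set $\kappa^2=\min\{r^2,\alpha^2+d/n\}$ and
> $$K=\lceil\kappa^{-2}\rceil,\quad N=\lceil A\kappa^4/\alpha^4\rceil,\quad D=\lceil C\ln(A/\alpha)\rceil,\quad k=\lceil\varepsilon\ell D^2/\kappa^2\rceil.$$
> Every step uses fresh samples.
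>
> 1. If $U(0)>C_0r^2$, reject.
> 2. If $\kappa=r$, set $x_0=0$. Otherwise let $x_0$ be the mean of $n$ samples.
> 3. Let $\hat z$ be the fraction of $\lceil A\varepsilon/\alpha^2\rceil$ draws from $\gamma$ that lie in $S$. Reject if $\hat z=0$. Define $\Phi(y)=\Psi(y)/\hat z-\langle x_0,y\rangle$.
> 4. Let $W_1$ be the average of $N$ independent copies of $\Phi(y)/(\vartheta\sqrt K)$, where $y$ is built as in Lemma 4 from $Y_i=X_i-x_0$.
> 5. Let $W_2$ be the average of $N$ independent copies of $\Phi(y)\Phi'(y)$, where $y\sim\gamma$ and $\Phi'$ uses an independent probe at the same point.
> 6. Accept if and only if $W=U(x_0)-2W_1+W_2\le c_0\alpha^2$.

*Proof sketch of Theorem 1.* After centering, $|a|\lesssim\kappa$. When $|b|\lesssim\kappa$ too, each term of $W_1$ and $W_2$ has variance $O(\kappa^4)$, so $N$ repetitions give error well below $\alpha^2$. Each repetition costs $O(k)$ queries. The complete proof is in Appendix B.

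### 3.2 Mean Testing Lower Bound

**Theorem 2.** *Let $\alpha\le\varepsilon/4$ and $n\ge\sqrt d/\alpha^2$. Every mean tester with $n$ samples and $q$ adaptive queries satisfies*
$$q\gtrsim\frac1{\ln^3n}\cdot\frac\varepsilon{\alpha^4}\,\min\Big\{\varepsilon^2,\ \alpha^2+\frac dn\Big\}.$$

*Proof sketch.* The samples are biased by about $\varepsilon$ along a hidden direction $v$, and the oracle is biased along a hidden direction $u$. Under the null, $u=v$. Under the alternative, they differ by an angle of about $\alpha/\varepsilon$. Given the samples, this changes the law of $u$ only by a rescaling and a change of variance, both of *second* order in the angle. We bound what adaptive queries can learn about each change. The complete proof is in Appendix B.

## 4 Learning with Few Queries

Truncation can only remove mass. So all Gaussians that could have produced the data must share a large common part. Many well-separated Gaussians cannot do this, which leaves few candidates for the queries to decide between.

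Fix $L\ge2$. For mean learning, consider Gaussians with identity covariance, affine functions $f$, and $p=d$. For Gaussian learning, consider all nondegenerate Gaussians, quadratic functions $f$, and $p=d^2$. Let $\mathcal E$ consist of all intersections of at most $L$ sets of the form $\{f>0\}$ or $\{f\ge0\}$. Writing $\hat P$ for the empirical distribution, call a Gaussian $\Gamma$ *plausible* if
$$\hat P(E)\le\frac{\Gamma(E)}{1-\varepsilon}+\frac\varepsilon{2L}\qquad\text{for all }E\in\mathcal E.$$

**Lemma 5.** *If $n\ge CpL^3\ln L/\varepsilon^2$, the true Gaussian is plausible with probability $0.99$. Any collection of at most $L$ plausible Gaussians satisfies $\int\min_j\Gamma_j\ge(1-\varepsilon)(1-\varepsilon/2)$.*

### 4.1 When the Covariance Is the Identity

**Lemma 6.** *If $\nu_1,\dots,\nu_L$ are $\delta$-separated and $\int\min_j\gamma_{\nu_j}\ge(1-\varepsilon)(1-\varepsilon/2)$, then their diameter is $O(\varepsilon)$ and $\ln L\lesssim\varepsilon^2/\delta^2$.*

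**Theorem 3.** *Let $\alpha\le\varepsilon/6$.*

*(a) From $(d/\varepsilon^2)\exp(O(\varepsilon^2/\alpha^2))$ samples and no queries, one can find, with probability $0.99$, a list of $\exp(O(\varepsilon^2/\alpha^2))$ vectors containing one within $\alpha$ of $\mu$. With $O(\varepsilon^3\ell/\alpha^4)$ queries in addition, one can learn the mean.*

*(b) For $d\ge d_0$, every mean learner satisfies $q+n\exp(-c\varepsilon^2/\alpha^2)\gtrsim d$.*

*(c) For fixed $\alpha$ and $\varepsilon$, the mean can be learned with $\operatorname{poly}(d)$ samples and time, and a number of queries independent of $d$.*

With $o(d)$ queries, the sample complexity is thus polynomial in $1/\alpha$ for testing and exponential for learning.

### 4.2 When the Covariance Is Unknown

Here no dimension-free list exists, because $\mathcal N(0,I)$ is a soft truncation of $\mathcal N(0,I+\varepsilon vv^\top)$ for every unit vector $v$. Such low-rank ambiguities are essentially the only ones. Once the low-rank part of the precision matrix is fixed, a bounded number of candidates remain (Lemma 7).

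**Theorem 4.** *For $\alpha\le1/2$, Gaussian learning can be solved with $d^2\exp(O(\alpha^{-4}))$ samples and $d\,\alpha^{-O(1)}$ queries. For $\alpha\le c\varepsilon$ and $d\ge d_0$, it requires $\Omega(d)$ queries, whatever the number of samples.*

The results of this section are proved in Appendices C and D.

## 5 Conclusion and Future Work

At constant accuracy, a bounded number of membership queries gives the same dependence on $d$ as full knowledge of the truncation set, for both testing and learning the mean. An unknown covariance raises the query complexity of learning to $\Theta(d)$.

Several questions remain. Theorem 2 loses a factor $\ln^3n$, so it does not fix the exponent of $\alpha$ when $d$ is exponentially large in $1/\alpha$. The learners of Theorems 3(a) and 4 are not computationally efficient, and we have not optimized the dependence on $\alpha$ in Theorem 4. It would also be interesting to find the sample–query trade-off for testing against alternatives with arbitrary covariance.

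## A Omitted proofs from Section 2

**Proof of Lemma 1.** (a) Cauchy–Schwarz gives $Z(\mu)^2\le Z(\nu)e^{|\mu-\nu|^2}$, so $Z(\nu)\gtrsim1$. Every one-dimensional marginal of $\mathcal N(\nu,I,S)$ has variance at most $1/Z(\nu)$. It also has density at most $1/Z(\nu)$, and hence variance $\Omega(1)$.

(b) The expectation equals $\mathbb E_{\gamma_\mu}[hF]$, where $F=\frac{\gamma_\nu^2}{\gamma_{\nu'}\gamma_\mu}|\langle v,x-\nu\rangle|^j$. At $x=\mu+G$, the first factor is $\exp(\langle w,G\rangle+O(r^2))$ with $|w|\lesssim r$. Its $L^{2\ell}$ norm is $e^{O(\ell r^2)}=O(1)$. The second factor has $L^{2\ell}$ norm $O(\ell^{j/2})$. Hölder's inequality gives $\mathbb E_{\gamma_\mu}[hF]\lesssim\varepsilon^{1-1/\ell}\ell^{j/2}\lesssim\varepsilon\ell^{j/2}$. For the consequences, take $\nu'=\nu$ and use
$$m(\nu)=\nu-\frac{\mathbb E_{\gamma_\nu}[(x-\nu)h]}{1-\mathbb E_{\gamma_\nu}h}.\tag{3}$$

(c) The Jacobian of $m$ at $\nu$ is the covariance in (a). Integrate it along the segment from $\nu'$ to $\nu$. ∎

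**Proof of Lemma 2.** Partition $\mathbb R^d$ into cubes of side $\eta$. Let $s_\eta$ take on each cube the value of $s$ at its center. Let $S$ contain each cube independently with probability $s_\eta$. The *genuine* run executes the given algorithm on the instance $(\Gamma,S)$.

The *simulated* run feeds the algorithm the soft samples and declares their cubes to be in $S$. The first time any other cube is queried, it queries the soft oracle at the center and remembers the answer. We may regard the unqueried cubes as decided in the same way, which defines a set $S$ in this run too.

Fix the soft instance and let $\eta\to0$. Replacing $s$ by $s_\eta$ in the law of the samples costs $o(1)$ in total variation. The samples fall in distinct cubes with probability $1-o(1)$. On this event, the likelihood ratio of the pair (samples, $S$), genuine to simulated, is
$$\Big(\int s_\eta\,d\Gamma\Big/\Gamma(S)\Big)^n.$$
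The largest mass of a cube tends to zero. So in the simulated run $\Gamma(S)$ has mean $\int s\,d\Gamma+o(1)$ and variance $o(1)$, and the ratio tends to $1$ in probability. Thus the two runs are $o(1)$ apart in total variation, and $\Gamma(S)\ge1-\varepsilon$ with probability $1-o(1)$.

The simulation therefore succeeds with probability at least $2/3-o(1)$ on each soft instance. It does not depend on the instance, so Fatou's lemma finishes the proof. ∎

## B Omitted proofs from Section 3

**Proof of Lemma 3.** The mean of a trial is
$$-\frac1\rho\sum_jw_jT_{\rho t_j}h=-\sum_{i\ge0}\rho^{i-1}\Big(\sum_jw_jt_j^i\Big)h^{=i}.$$
By (2), the terms with $i\le D$ sum to $-h^{=1}(y)=\langle g,y\rangle$. By hypercontractivity, the remaining terms have $L^4$ norm at most $\sum_{i>D}D\,2^{1-i}3^{i/2}\lesssim D(\sqrt3/2)^D$.

Bounding variance by second moment, we may take
$$V=\frac{\ell D^2}k\sum_j\frac{|w_j|}D\,T_{\rho t_j}h.$$
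Finally, $\|T_{\rho t_j}h\|_2\le\|T_\rho h\|_2\le\|h\|_{1+1/\ell}\lesssim\varepsilon^{1-1/\ell}\lesssim\varepsilon$. ∎

**Proof of Lemma 4.** Let $j\ge1$, and let $f=f^{=j}$ have norm one. Decompose $F(x_1,\dots,x_K)=f(K^{-1/2}\sum_ix_i)$ into components $F_{\mathbf j}$ of Hermite degree $j_i$ in $x_i$. Applying noise $\rho_i$ to each $x_i$ applies noise $\frac1K\sum_i\rho_i$ to their normalized sum. Hence
$$\sum_{\mathbf j}\|F_{\mathbf j}\|_2^2\prod_i\rho_i^{j_i}=\Big(\frac1K\sum_i\rho_i\Big)^j.$$
So only indices with $\sum_ij_i=j$ occur, and $\|F_{\mathbf j}\|_2^2=\binom j{j_1,\dots,j_K}K^{-j}$.

Suppose $\mathbf j$ has $s$ nonzero entries, of which $s_1$ equal one. Then the multinomial coefficient is at most $s^j$, and $j+s_1\ge2s$. Since $\|p^{=1}\|_2=|\mathbb EY_1|$ and $1/K\le s/K\le1$,
$$|\mathbb EF_{\mathbf j}(Y_1,\dots,Y_K)|\le\|F_{\mathbf j}\|_2\prod_i\|p^{=j_i}\|_2\le(s/K)^{j/2}B^sK^{-s_1/2}\le(Bs/K)^s.$$
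There are $\binom Ks\binom{j-1}{s-1}\le(eK/s)^s\binom js$ indices with $s$ nonzero entries. Summing gives $|\mathbb EF(Y_1,\dots,Y_K)|\le(1+eB)^j$, and so $|\mathbb Ef(y)|\le\vartheta^j(1+eB)^j=2^{-j}$.

The density $u$ lies in $L^2$ by data processing for the $\chi^2$-divergence. We have shown $\|u^{=j}\|_2\le2^{-j}$ for all $j$, so $\|u\|_2\le2$. ∎

**Proof of Theorem 1.** We show that Algorithm 1 works with $O(n)$ samples when $n\ge A\sqrt d/\alpha^2$. Rescaling $n$ then gives the theorem. The constant $A$ is chosen last, and the hidden constants in the error analysis do not depend on it. Note that $\alpha\le\kappa\le r$.

*Step 1.* By (1), $U(0)$ has mean $|m(\mu)|^2$ and standard deviation $O((r^2+|m(\mu)|^2)/\sqrt A)$. By Lemma 1(b), we can choose $C_0\ge1$ so that $|m(\mu)|^2\le C_0r^2/2$ under the null. The null then passes with probability $0.99$. If $|m(\mu)|^2\ge2C_0r^2$, the step rejects with probability $0.99$. We may therefore assume $|m(\mu)|\lesssim r$. Then $|\mu|\lesssim r$, so Lemma 1 applies at $\nu=0$, and Lemma 3 applies as well.

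*Steps 2 and 3.* Put $a=m(\mu)-x_0$ and $b=g/\hat z-x_0$. By Chebyshev's inequality, with probability $0.98$,
$$|a|\lesssim\kappa,\qquad|\hat z-Z(0)|\lesssim\alpha/\sqrt A.$$
Condition on such values of $x_0$ and $\hat z$. Then $\hat z\gtrsim1$ and $|g/\hat z-m(0)|\lesssim\alpha/\sqrt A$. Let $\Delta=|a-b|$. By Lemma 1(c), there is a constant $c_1>0$ such that
$$\Delta\lesssim\alpha/\sqrt A\ \text{ if }\mu=0,\qquad\Delta\ge c_1\alpha\ \text{ if }|\mu|\ge\alpha.\tag{4}$$
The choices of $D$ and $k$ give $\|R\|_4\le\alpha^2/A$ and $\|V\|_2\lesssim\kappa^2$. We have $\mathbb E[\Phi(y)\mid y]=\langle b,y\rangle+R(y)/\hat z$. The conditional second moment $M(y)=\mathbb E[\Phi(y)^2\mid y]$ is $O(\langle b,y\rangle^2+R^2+V)$, so
$$\|M\|_2\lesssim|b|^2+\kappa^2\lesssim\Delta^2+\kappa^2.$$

*Step 4.* The density of $X-x_0$ relative to $\gamma$ has $L^2$ norm at most $e^{|\mu-x_0|^2/2}/\beta=O(1)$. Its mean is $a$, and $|a|\lesssim\kappa\lesssim K^{-1/2}$. So Lemma 4 applies with a constant $B$. Since $\mathbb Ey=\vartheta\sqrt K\,a$, Cauchy–Schwarz against the density $u$ gives
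$$|\mathbb EW_1-\langle a,b\rangle|\lesssim\|R\|_2\le\frac{\alpha^2}A,\qquad\operatorname{Var}W_1\lesssim\frac{\|M\|_2}{KN}\lesssim\frac{\Delta^4+\kappa^4}N.$$

*Step 5.* The function $R$ is orthogonal to linear functions, so
$$\mathbb EW_2=|b|^2+\|R\|_2^2/\hat z^2,\qquad\operatorname{Var}W_2\le\frac{\|M\|_2^2}N\lesssim\frac{\Delta^4+\kappa^4}N.$$

*Step 6.* By (1) and $\kappa^2\le\alpha^2+d/n$, we have $\operatorname{Var}U(x_0)\lesssim d/n^2+\alpha^2/n\lesssim\alpha^4/A$. Since $N\ge A\kappa^4/\alpha^4\ge A$, these bounds combine to
$$\mathbb E(W-\Delta^2)^2\lesssim(\alpha^4+\Delta^4)/A.$$
Take $c_0=c_1^2/2$ and $A$ large. By (4) and Chebyshev's inequality, Step 6 is correct with probability $0.99$ in both cases.

*Cost.* Step 4 uses $NK\lesssim A\kappa^2/\alpha^4\le A/\alpha^2+Ad/(n\alpha^4)\le2n$ samples. The number of queries is $3Nk+\lceil A\varepsilon/\alpha^2\rceil\lesssim A\varepsilon\ell D^2\kappa^2/\alpha^4$. Each sample and each query takes $O(d)$ operations. ∎

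**Proof of Theorem 2.** By Lemma 2 we may work with soft instances. Let $T=C\sqrt{\ln n}$, and let $[y]_T$ denote $y$ clipped to $[-T,T]$. We use the following standard fact. If two oracles are within squared Hellinger distance $\eta$ at every point, then the transcripts of $q$ adaptive queries are within $O(\sqrt{q\eta})$ in total variation.

*First bound.* With $y=[x_1]_T$, compare the soft instances
$$\mu=0,\quad s_0=(1-\tfrac\varepsilon4)e^{\alpha\min(y,0)}\qquad\text{and}\qquad\mu=\alpha e_1,\quad s_1=(1-\tfrac\varepsilon4)e^{-\alpha\max(y,0)}.$$
Both have mass at least $1-\varepsilon/4-\alpha>1-\varepsilon$. Their sample laws coincide conditionally on $|x_1|\le T$, so the laws of $n$ samples are within $0.01$ in total variation. Since $|\ln(s_0/s_1)|\le\alpha T$ and $1-s_i\ge\varepsilon/4$, the oracles are within squared Hellinger distance $O(\alpha^2T^2/\varepsilon)$. Hence
$$q\gtrsim\frac\varepsilon{\alpha^2T^2}.\tag{5}$$

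Put $\lambda=\varepsilon/(8T)$. If $\alpha>\lambda/2$, then (5) gives $q\gtrsim\varepsilon^3/(\alpha^4T^4)$, and we are done. If $d<d_0$, then $d/n\lesssim\alpha^2$, and we are again done. In the remaining case we prove
$$q\gtrsim\frac{\varepsilon^3}{\alpha^4T^6(1+\varepsilon^2n/d)},\tag{6}$$
which together with (5) gives the theorem.

*The instances.* Let $\bar x$ be the projection of $x$ onto the centered ball of radius $\sqrt d+T$. With $\zeta\sim\mathcal N(0,1)$, define
$$\psi(w)=(1-\tfrac\varepsilon2)e^{\lambda[w]_T},\qquad\varphi(y)=\mathbb E\psi(y+\zeta),\qquad s_u(x)=\varphi(\langle u,\bar x\rangle).$$
All three take values in $[1-5\varepsilon/8,\,1-\varepsilon/4]$, so $s_u$ always has mass above $1-\varepsilon$.

Let $v,v'\sim\mathcal N(0,I/d)$ be independent, and let $t=1-\alpha^2/\lambda^2\ge3/4$. Set $u=v$ under the null and $u=tv+\sqrt{1-t^2}\,v'$ under the alternative. In both cases the instance is $(\gamma_\mu,s_u)$ with $\mu=\lambda(v-u)$. Under the alternative, $\mu\sim\mathcal N(0,2\alpha^2I/d)$. For $d\ge d_0$, with probability $0.99$ we have $|u|\le2$ and, under the alternative, $\alpha\le|\mu|\le2\alpha$.

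On this event, dropping the clipping and the projection changes $s_u$ by $O(e^{-cT^2})$ in $L^1(\gamma_\mu)$, by Cauchy–Schwarz and Gaussian tail bounds. The resulting function is a multiple of $e^{\langle\lambda u,x\rangle}$. So the $n$ samples are within $0.01$ in total variation of $n$ samples from $\gamma_{\mu+\lambda u}=\gamma_{\lambda v}$.

Replace the samples by exact samples from $\gamma_{\lambda v}$. The tester's acceptance probabilities under the two hypotheses still differ by at least $1/4$, and the samples now have the same law under both. Given the samples, $v\sim\mathcal N(\hat v,\tau I/d)$, where $\hat v$ is the posterior mean and $\tau=1/(1+\lambda^2n/d)$. Fix the samples. The queries must distinguish
$$u\sim\mathcal N\Big(\hat v,\frac\tau dI\Big)\qquad\text{from}\qquad u\sim\mathcal N\Big(t\hat v,\frac{t^2\tau+1-t^2}dI\Big).$$
We pass between these laws through $\mathcal N(t\hat v,t^2\tau I/d)$.

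*Rescaling.* The intermediate law arises from the first by replacing $u$ with $tu$. We have $|\varphi'(y)|\le\lambda\Pr(|y+\zeta|\le T)$, and so $|y\varphi'(y)|\lesssim\lambda T\le\varepsilon$ for all $y$. Therefore $|s_u-s_{tu}|\lesssim\varepsilon(1-t)$ everywhere, and the two oracles are within squared Hellinger distance $O(\varepsilon(1-t)^2)$. The acceptance probability changes by $O((1-t)\sqrt{q\varepsilon})$.

*Changing the variance.* Let $\pi(\sigma)$ be the acceptance probability when $u=t\hat v+\sqrt{\sigma/d}\,\xi$ with $\xi\sim\gamma$. Implement the oracle as follows. With probability $1-\varepsilon$, answer "in". Otherwise draw $w=\langle u,\bar x\rangle+\zeta$, and answer "out" with probability $(1-\psi(w))/\varepsilon$.

Let $\mathcal F$ record all coins and all values $w$ drawn. It determines the tester's output. Each query is determined by the earlier part of the record, so the likelihood of $\xi$ is a product of Gaussian factors. Given $\mathcal F$, the vector $\xi$ is therefore Gaussian with covariance $(I+J)^{-1}$, where
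$$J=\frac\sigma d\sum\bar x\bar x^\top$$
and the sum runs over the queries at which a value $w$ was drawn.

The squared norm of a Gaussian vector with covariance $\Xi$ has variance at least $2\operatorname{tr}\Xi^2$. By the law of total variance,
$$\operatorname{Var}\mathbb E\big[|\xi|^2\mid\mathcal F\big]\le2d-2\,\mathbb E\operatorname{tr}(I+J)^{-2}\le4\,\mathbb E\operatorname{tr}J\lesssim\sigma q\varepsilon T^2,$$
where we used $|\bar x|^2\lesssim dT^2$. Differentiating the density of $u$ gives
$$\pi'(\sigma)=\frac1{2\sigma}\,\mathbb E\big[\mathbf 1_{\rm accept}\,(|\xi|^2-d)\big].$$
Conditioning on $\mathcal F$ and applying Cauchy–Schwarz yields $|\pi'(\sigma)|\lesssim T\sqrt{q\varepsilon/\sigma}$. As $\sigma$ runs from $t^2\tau$ to $t^2\tau+1-t^2$, the acceptance probability changes by $O(T(1-t)\sqrt{q\varepsilon/\tau})$.

Both estimates hold for every value of the samples, so $T(1-t)\sqrt{q\varepsilon/\tau}\gtrsim1$. Since $1-t=64\alpha^2T^2/\varepsilon^2$ and $\tau\ge1/(1+\varepsilon^2n/d)$, this proves (6). ∎

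## C Proof of Theorem 3

**Proof of Lemma 5.** The class $\mathcal E$ has VC dimension $O(pL\ln L)$ [BEHW89]. So $|\hat P-P|\le\varepsilon/(2L)$ on $\mathcal E$ with probability $0.99$. The true Gaussian $\Gamma^*$ satisfies $P\le\Gamma^*/(1-\varepsilon)$, and is then plausible.

Given at most $L$ plausible Gaussians, let $E_j$ be the set of points where $j$ is the first index minimizing the density $\Gamma_j$. These sets lie in $\mathcal E$ and partition $\mathbb R^d$. Hence
$$1=\sum_j\hat P(E_j)\le\frac1{1-\varepsilon}\int\min_j\Gamma_j+\frac\varepsilon2.\qquad∎$$

**Proof of Lemma 6.** Write $(1-\varepsilon)(1-\varepsilon/2)=1-\varepsilon'$, so that $\varepsilon\le\varepsilon'\le\min\{3\varepsilon/2,\,1-\beta/2\}$. Any two of the Gaussians are within total variation distance $\varepsilon'$, which gives the diameter bound.

Let $W=\max_j\langle\nu_1-\nu_j,G\rangle\ge0$. At $x=\nu_1+G$ we have $\min_j\gamma_{\nu_j}/\gamma_{\nu_1}\le e^{-W}$, so $\mathbb E[1-e^{-W}]\le\varepsilon'$. By Gaussian concentration, $\operatorname{Var}W\lesssim\varepsilon^2$. If $\mathbb EW\ge K\varepsilon'$, Chebyshev's inequality gives
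$$\mathbb E[1-e^{-W}]\ge(1-C/K^2)(1-e^{-K\varepsilon'/2}).$$
For a large constant $K$ the right side exceeds $\varepsilon'$. Indeed, its ratio to $\varepsilon'$ decreases in $\varepsilon'$, and at $\varepsilon'=1-\beta/2$ this ratio tends to $1/(1-\beta/2)>1$ as $K\to\infty$. Hence $\mathbb EW\lesssim\varepsilon$, and Sudakov's inequality finishes the proof. ∎

**Proof of Theorem 3(a).** Let $\delta=\alpha/A$ for a large constant $A$, and let $L=\lceil\exp(C\varepsilon^2/\delta^2)\rceil$. Draw the number of samples in Lemma 5, and suppose $\gamma_\mu$ is plausible. Take a maximal $\delta$-separated set $\{\nu_j\}$ of plausible means. By Lemmas 5 and 6, it has fewer than $L$ elements, all within $O(\varepsilon)$ of $\mu$. By maximality, some $\nu_{j^*}$ is within $\delta$ of $\mu$. This is the list. If it has one element, output it.

Otherwise, for $j\ne l$ let $v_{jl}$ be the unit vector along $\nu_j-\nu_l$. Query independent points from $\gamma_{\nu_1}$. Weighting by $\gamma_{\nu_j}/\gamma_{\nu_1}$ gives unbiased estimates of
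$$\mathbb E_{\gamma_{\nu_j}}h\qquad\text{and}\qquad\mathbb E_{\gamma_{\nu_j}}[h\,\langle v_{jl},x-\nu_j\rangle].$$
Their second moments are $O(\varepsilon\ell)$ by Lemma 1(b). Take medians of $O(\ln L)$ averages of $O(\varepsilon\ell/\delta^2)$ points each, using the same points for all $j,l$. With probability $0.99$, all estimates are accurate to $\delta$. This takes $O(\varepsilon^3\ell/\alpha^4)$ queries. By (3), we obtain numbers $\hat m_{jl}=\langle m(\nu_j),v_{jl}\rangle\pm O(\delta)$.

The mean $\bar X$ of $O(d/\delta^2)$ fresh samples is within $\delta$ of $m(\mu)$ with probability $0.99$. Output the $\nu_j$ that minimizes the score $\max_{l\ne j}|\hat m_{jl}-\langle\bar X,v_{jl}\rangle|$. By Lemma 1(c), $|\bar X-m(\nu_{j^*})|\lesssim\delta$, so $j^*$ has score $O(\delta)$. If the minimizer $j$ differs from $j^*$, then
$$|\nu_j-\nu_{j^*}|\lesssim\langle m(\nu_j)-m(\nu_{j^*}),v_{jj^*}\rangle\lesssim\delta.$$
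Thus $|\nu_j-\mu|\le\alpha$ when $A$ is large. ∎

**Proof of Theorem 3(b).** Choose $\mu$ uniformly from $e^{cd}$ points of norm $4\alpha$ whose pairwise distances exceed $2\alpha$. Let $s_\mu=\min\{1,(1-\varepsilon/2)\gamma/\gamma_\mu\}$. Its mass under $\gamma_\mu$ is at least
$$(1-\varepsilon/2)\int\min(\gamma,\gamma_\mu)\ge(1-\varepsilon/2)(1-2\alpha)>1-\varepsilon.$$

Let $\eta=\gamma\{\gamma_\mu<(1-\varepsilon/2)\gamma\}$. A Gaussian tail bound gives $\eta\le\frac12e^{-c\varepsilon^2/\alpha^2}$. The mass of $s_\mu$ is also at least $(1-\varepsilon/2)(1-\eta)$, so the sample density is at most $\gamma/(1-\eta)$. Its Kullback–Leibler divergence from $\gamma$ is therefore at most $2\eta$.

Each answer is one bit. So the samples and answers carry at most $2n\eta+q\ln2$ nats of information about $\mu$. Lemma 2 and Fano's inequality require this to be $\Omega(d)$. ∎

**Proof of Theorem 3(c).** Let $\delta=\alpha/A$. There are $k$ and $\eta>0$, depending only on $\delta$ and $\beta$, with the following property. If a law $Q\le\mathcal N(a,1)/\beta$ on $\mathbb R$ has its first $k$ Hermite moments bounded by $\eta$ in absolute value, then $|a|\le\delta$.

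Indeed, a sequence of counterexamples with $k\to\infty$ and $\eta\to0$ would converge to $\mathcal N(0,1)$ in moments, and hence weakly. The values $a$ stay bounded, because $|a-\mathbb E_Qx|\le1/\beta$. Along a subsequence we would obtain $\mathcal N(0,1)\le\mathcal N(a,1)/\beta$ with $a\ne0$, which fails in one tail.

Translate by an empirical mean so that $|\mu|\lesssim r$. Then $dP/d\gamma$ has bounded $L^2$ norm, so the Hermite moment tensors of $P$ of orders $j\le k$ have Frobenius norm $O_k(1)$. Estimate them to Frobenius error $\eta/2$ with $\operatorname{poly}(d)$ samples. Flatten each estimate to a $d\times d^{j-1}$ matrix. Let $\mathcal V$ be the span of all left singular vectors with singular value at least $\eta/2$. Its dimension is bounded independently of $d$.

Along every unit vector $v\perp\mathcal V$, the first $k$ Hermite moments of $P$ are at most $\eta$ in absolute value, so $|\langle\mu,v\rangle|\le\delta$. A $\delta$-net of the ball of radius $O(r)$ in $\mathcal V$ is therefore a list of bounded size with a point within $2\delta$ of $\mu$. Apply the selection step from part (a). ∎

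## D Proof of Theorem 4

For the upper bound we may take $\varepsilon=1-\beta$, since this weakens the promise. For large constants $A$ and $K$, put
$$\delta=\alpha/A,\qquad L=\lceil e^{K/\delta^4}\rceil,\qquad\omega=\delta^3/K.$$
Apply Lemma 5 with $L+1$ in place of $L$, which takes $d^2\exp(O(\alpha^{-4}))$ samples. Suppose the true Gaussian $\Gamma^*$ is plausible. Any $L+1$ plausible Gaussians have $\int\min_j\Gamma_j\ge\beta/2$.

**Normalization.** Pick a plausible Gaussian and change coordinates affinely so that it is $\gamma$. Let $\Gamma=\mathcal N(\nu,\Sigma)$ be any plausible Gaussian, and let $\sigma_i$ be the eigenvalues of $\Sigma$. Then
$$\frac\beta2\le\int\sqrt{\gamma\Gamma}=\prod_i\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}\exp\Big(-\tfrac14\nu^\top(I+\Sigma)^{-1}\nu\Big).$$
This forces $\sigma_i=\Theta(1)$ and $\|\Sigma-I\|_F+|\nu|\lesssim1$. So $\Gamma=e^{-f}\gamma$, where
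$$f(x)=F(x)+\langle b,x\rangle+\mathrm{KL}(\gamma\|\Gamma),\qquad F(x)=x^\top Hx-\operatorname{tr}H,$$
with $H$ symmetric and $\|H\|_F+|b|\lesssim1$. Define $\operatorname{dist}(\Gamma,\Gamma')=\|H-H'\|_F+|b-b'|$. On this bounded parameter set, the usual Gaussian formulas give
$$\operatorname{Var}_\Gamma\ln(\Gamma/\Gamma')=\Theta\big(\operatorname{dist}(\Gamma,\Gamma')^2\big),\qquad\mathrm{KL}(\Gamma\|\Gamma')\lesssim\operatorname{dist}(\Gamma,\Gamma')^2.\tag{7}$$

**Lemma 7.** *Every $\delta$-separated set of plausible Gaussians has at most $\Lambda=\exp(O(d\,\delta^{-6}\ln(1/\delta)))$ elements.*

*Proof.* Each $H$ has $O(\omega^{-2})$ eigenvalues of magnitude above $\omega/4$. Discretize these eigenvalues, their eigenvectors, and $b$. This partitions the parameters into $\exp(O(d\,\omega^{-2}\ln(1/\omega)))$ cells, within each of which $\|H-H'\|_{\rm op}\le\omega$ and $|b-b'|\le\omega$. It suffices to show that no cell contains $L$ plausible Gaussians that are $\delta$-separated.

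Suppose $\Gamma_1,\dots,\Gamma_L$ are such Gaussians. Then $\|H_j-H_l\|_F\ge3\delta/4$ for $j\ne l$. Write $x=\sqrt{1-t^2}\,y+tz$, where $y,z\sim\gamma$ are independent and $t\le1/2$ will be chosen below. Since the constant term of $f_j$ is nonnegative,
$$f_j(x)\ge B_j+t\langle\zeta_j,z\rangle+t^2F_j(z),$$
where
$$B_j=(1-t^2)F_j(y)+\sqrt{1-t^2}\,\langle b_j,y\rangle,\qquad\zeta_j=2\sqrt{1-t^2}\,H_jy+b_j.$$
For large $K$, each of the following statements fails with probability at most $\beta/16$. The constants in them do not depend on $K$ or $t$.

1. At least $L/2$ indices, called *good*, satisfy $|B_j|+|\zeta_j|\le C$. This follows from Markov's inequality, since the second moments are $O(1)$.
2. The vectors $\zeta_j$ are $\delta/2$-separated. Indeed, $|(H_j-H_l)y|$ is $\omega$-Lipschitz in $y$ and has second moment at least $9\delta^2/16$. It is therefore below $\delta/2$ with probability at most $e^{-c\delta^2/\omega^2}=e^{-cK^2/\delta^4}$, and we take a union bound over $L^2$ pairs. Outside these events, $|\zeta_j-\zeta_l|\ge\sqrt3\,\delta/2-\omega\ge\delta/2$.
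3. Given any $y$ satisfying 1 and 2, $\max_{j\text{ good}}\langle\zeta_j,z\rangle\ge c\delta\sqrt{\ln L}-C$. This follows from Sudakov's inequality and Gaussian concentration.
4. $\max_j|F_j(z)|\le C\sqrt{\ln L}$. Apply Chebyshev's inequality to $F_1$ and Hanson–Wright to each $F_j-F_1$, using $\omega\sqrt{\ln L}\le1$.

Take $t$ to be a small constant multiple of $\delta$. With probability at least $1-\beta/4$,
$$\max_jf_j(x)\ge(ct\delta-Ct^2)\sqrt{\ln L}-C\ge c'\sqrt K-C\ge\ln(8/\beta),$$
provided $K$ is large. Hence $\int\min(\gamma,\Gamma_1,\dots,\Gamma_L)\le\beta/4+\beta/8<\beta/2$, a contradiction. ∎

**Truncation preserves distances.** Let $P_\Gamma$ denote $\Gamma$ conditioned on $S$. For plausible $\Gamma$, (7) and Chebyshev's inequality show that $\ln(\Gamma^*/\Gamma)\le C$ outside a set of $\Gamma^*$-mass $\beta/2$. So $\Gamma(S)\gtrsim1$. We claim that, for plausible $\Gamma\ne\Gamma'$,
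$$\operatorname{dist}(\Gamma,\Gamma')\lesssim\mathrm{TV}(P_\Gamma,P_{\Gamma'})\lesssim\mathrm{TV}(\Gamma,\Gamma')\lesssim\operatorname{dist}(\Gamma,\Gamma').\tag{8}$$
The second inequality follows from $\Gamma(S)\gtrsim1$, and the third from (7) and Pinsker's inequality.

For the first, note that $\ln(dP_{\Gamma'}/dP_\Gamma)$ agrees on $S$ with a quadratic polynomial $\phi$. By (7), its $L^2(\Gamma)$ norm is $\Omega(\operatorname{dist})$. By Carbery–Wright, $|\phi|\gtrsim\operatorname{dist}$ with $P_\Gamma$-probability at least $1/2$. Since $\operatorname{dist}\lesssim1$, we get $\mathrm{TV}(P_\Gamma,P_{\Gamma'})=\frac12\mathbb E_{P_\Gamma}|e^\phi-1|\gtrsim\operatorname{dist}$.

**Selection.** Take a maximal $\delta$-separated set $\{\Gamma_j=e^{-f_j}\gamma\}$ of plausible Gaussians, and write $P_j=P_{\Gamma_j}$. It has at most $\Lambda$ elements, and some $\Gamma_{j^*}$ is within $\delta$ of $\Gamma^*$. By (7), $f_j$ has bounded $L^2(\Gamma_j)$ norm. Quadratic polynomials have exponential tails, so $\Gamma_j(e^{-f_j}>M)\le\delta$ for some $M=\delta^{-O(1)}$.

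Query one pool of $q=O(M\delta^{-2}\ln\Lambda)=d\,\alpha^{-O(1)}$ independent points from $\gamma$. For each $j$, keep each pool point that lies in $S$ with probability $\min\{1,e^{-f_j}/M\}$. A pool point is kept with overall probability $\Omega(1/M)$. The kept points are i.i.d. with density proportional to $\mathbf 1_S\min(M\gamma,\Gamma_j)$, which is within $O(\delta)$ of $P_j$ in total variation. By a Chernoff bound, with probability $0.99$ every $j$ keeps $\Omega(\delta^{-2}\ln\Lambda)$ points. Let $Q_j$ be their empirical law, and let $Q$ be the empirical law of $\Theta(\delta^{-2}\ln\Lambda)$ fresh samples from $P$.

For probability measures $Q',Q''$, define
$$\|Q'-Q''\|_*=\max_{j,l}\,\sup_{s\in\mathbb R}\,\big|(Q'-Q'')\{f_j-f_l>s\}\big|.$$
This is at most their total variation distance, with equality for every pair $P_j,P_l$. By the DKW inequality and a union bound over $O(\Lambda^3)$ events, with probability $0.99$ we have $\|Q-P\|_*\lesssim\delta$ and $\|Q_j-P_j\|_*\lesssim\delta$ for all $j$.

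Output the $\Gamma_j$ that minimizes $\|Q_j-Q\|_*$. By (8), the index $j^*$ achieves $O(\delta)$. The minimizer therefore has $\mathrm{TV}(P_j,P_{j^*})\lesssim\delta$. Applying (8) again gives $\mathrm{TV}(\Gamma_j,\Gamma^*)\lesssim\delta$, which is at most $\alpha$ when $A$ is large.

**Lower bound.** Choose $v$ uniformly from $e^{cd}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. Let
$$\Gamma_v=\mathcal N(0,I+\varepsilon vv^\top),\qquad s_v(x)=\exp\Big(-\frac{\varepsilon\langle v,x\rangle^2}{2(1+\varepsilon)}\Big).$$
Then $s_v\Gamma_v=(1+\varepsilon)^{-1/2}\gamma$. The mass exceeds $1-\varepsilon$, and the samples are independent of $v$.

For $v'\ne v$, the variances of $\Gamma_v$ and $\Gamma_{v'}$ along $v$ differ by at least $3\varepsilon/4$, so $\mathrm{TV}(\Gamma_v,\Gamma_{v'})\gtrsim\varepsilon$. For $\alpha\le c\varepsilon$, a learner must therefore identify $v$ from its $q$ one-bit answers. Lemma 2 and Fano's inequality give $q=\Omega(d)$. ∎
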